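# The Complexity of ATL and ATL\* Module Checking under Imperfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under perfect information, module checking is EXPTIME-complete for ATL and 3EXPTIME-complete for ATL\* (Bozzelli and Murano, 2017). We extend this theorem to partially informed environments and agents. We consider finite structures, synchronous perfect recall, and the objective semantics of strategic ability. Fix a preorder comparing the observations of the agents, a set of perfectly informed agents, and the coalitions that formulas may use. At least one coalition must be proper, that is, neither empty nor the set of all agents.

Suppose that every proper coalition is linearly ordered and that its members observe at least what the environment observes. Then module checking is $(k+2)$-EXPTIME-complete for ATL\* and $(h+1)$-EXPTIME-complete for ATL. Here $k$ is the largest number of information levels in a proper coalition, and $h$ is defined likewise without counting the perfect-information level. In every other case, module checking is $\Pi^1_1$-complete for ATL, even for a fixed formula, and hence $\Pi^1_1$-hard for ATL\*.

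## 1 Introduction

An open system has to work correctly in whatever environment it is placed. *Module checking* [KV96] formalizes this requirement for branching-time specifications. An environment disables some of its own moves, depending on the history, and the specification must hold in every computation tree obtained in this way. The environment's choices are nondeterministic and cannot be revoked, so the problem differs from model checking the alternating-time logics ATL and ATL\* [AHK02, JM14]. Jamroga and Murano [JM15a] combined the two frameworks.

Bozzelli and Murano [BM17] settled the complexity of the combined problem under perfect information: it is EXPTIME-complete for ATL and 3EXPTIME-complete for ATL\*. They left open two extensions, infinite-state systems and imperfect information. Pushdown systems were later treated in [BMP20].

This paper deals with imperfect information. The environment prunes on the basis of its observations, and coalitions use observation-based strategies with perfect recall. We classify the problem by its *information pattern*, which says who observes at least as much as whom, who observes everything, and which coalitions may be used. A pattern is *layered* if each proper coalition is linearly ordered by information and each of its members observes at least what the environment does. The table summarizes the classification (Theorem 1), with $k$ and $h$ as in the abstract. All entries but the last are completeness results.

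| Information pattern | ATL | ATL\* |
|---|---|---|
| Perfect information [BM17] | EXPTIME | 3EXPTIME |
| Partially informed environment, perfectly informed proper coalitions | EXPTIME | 3EXPTIME |
| Each proper coalition shares one partial observation, refining that of the environment | 2EXPTIME | 3EXPTIME |
| Any layered pattern | $(h+1)$-EXPTIME | $(k+2)$-EXPTIME |
| Any other pattern | $\Pi^1_1$ | $\Pi^1_1$-hard |

Thus the 3EXPTIME bound of [BM17] survives partial observation by both the environment and the agents, and each further level inside a coalition costs exactly one exponential. Different coalitions may have incomparable observations and may be nested arbitrarily.

On the other hand, a perfectly informed environment and one agent who sees only a clock already make ATL module checking highly undecidable. On such structures, even ATL\* model checking is decidable [BMM17].

**Related work.** Kupferman and Vardi [KV97] studied partially informed environments for CTL and CTL\*. Jamroga and Murano [JM15b] gave a procedure for a variant in which the system agents are uncertain too. To the best of our knowledge it concerns memoryless agents. With perfect recall no general procedure exists, since ATL model checking is already undecidable [DT11].

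Strategy Logic with nondeterministic strategies can express module checking [DMM20, BMMRV21]. The closest general result is that of Berthon et al. [BMMRV21], who give tight bounds for hierarchical instances of Strategy Logic with imperfect information. There, observations must become finer along every branch of the formula, and the number of exponentials depends on how quantifiers are nested. Neither is the case here. Classifications by information order are known for distributed synthesis [FS05, SF07].

Our upper bounds combine the annotation of trees by basic subformulas [Sch08, BM17] with the level-by-level elimination of strategies [PR90, KV99, KV01]. The lower bounds for layered patterns use nested counters, which go back to [Sto74] and, for hierarchical teams, to [PRA01]. They also use the comparison of addresses in temporal logic [VS85, BM17]. When the environment is perfectly informed, we take these lower bounds directly from [KV96, BM17]. The sources of the undecidability arguments are given in Section 5.

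## 2 Preliminaries

Let $AP$, $Ag$ and $Ac$ be finite nonempty sets of propositions, agents and actions, with a distinguished agent $env\in Ag$. A *coalition* is a set $A\subseteq Ag$. It is *proper* if $A\neq\emptyset$ and $A\ne Ag$. An *$A$-decision* is an element of $Ac^A$, and a *decision* is an $Ag$-decision. We put $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$.

### 2.1 Concurrent game structures with imperfect information

**Definition 1 (CGS).** A CGS is a tuple $\mathcal G=\langle S,s_0,Lab,\tau,(\sim_a)_{a\in Ag}\rangle$, where:

- $S$ is a set of states, $s_0\in S$ is initial, and $Lab:S\to2^{AP}$;
- $\tau$ is a partial function from $S\times Ac^{Ag}$ to $S$, defined for at least one decision at each state;
- each $\sim_a$ is an equivalence relation on $S$.

An $A$-decision is *available* at $s$ if it extends to a decision $d$ with $\tau(s,d)$ defined. The CGS is *turn-based* if at each state at most one agent has several available actions. It is *open* if at each state there is only one available $\{env\}$-decision or only one available $(Ag\setminus\{env\})$-decision. Finite CGS are given by explicit tables.

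Let $O_a=S/{\sim_a}$, and let $[s]_a$ be the class of $s$. A *track* is a finite path $\rho=r_0\dots r_j$, and a *play* is an infinite path. Agent $a$ observes $\rho$ as $obs_a(\rho)=[r_1]_a\dots[r_j]_a$. A *strategy* of $a$ is a map $f_a:O_a^*\to Ac$.

A *profile* $f=(f_a)_{a\in A}$ prescribes after $\rho$ the $A$-decision $(f_a(obs_a(\rho)))_{a\in A}$. A path is *consistent* with $f$ if each step results from a decision extending the prescribed one. The profile is *legal from $s$* if the prescribed $A$-decision is available at the end of every consistent track from $s$. Its *outcomes* from $s$ are the consistent plays from $s$. We use these notions also when some states have no successor.

### 2.2 The logics ATL\* and ATL

State formulas $\varphi$ and path formulas $\psi$ of ATL\* are given by

$$\varphi::=\mathtt{true}\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle\!\langle A\rangle\!\rangle\psi,\qquad \psi::=\varphi\mid\neg\psi\mid\psi\vee\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi .$$

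The operators $\mathsf F$ and $\mathsf G$ are the usual abbreviations. In ATL, each quantified path formula has the form $\mathsf X\varphi$, $\varphi\,\mathsf U\,\varphi'$ or $\neg(\varphi\,\mathsf U\,\varphi')$.

A formula $\langle\!\langle A\rangle\!\rangle\psi$ is called *basic*. It holds at $s$ if some profile of $A$ is legal from $s$ and all its outcomes from $s$ satisfy $\psi$. This is the *objective* semantics, as in [BMM17]: the profile has to succeed from the actual state only. The other clauses are standard.

We write $\mathsf A$ for $\langle\!\langle\emptyset\rangle\!\rangle$ and $\mathsf E$ for $\neg\mathsf A\neg$. Any single play can be produced by strategies that depend only on time. Hence $\langle\!\langle Ag\rangle\!\rangle\psi$ is equivalent to $\mathsf E\psi$, and we assume from now on that $\langle\!\langle Ag\rangle\!\rangle$ has been eliminated.

### 2.3 Module checking and information patterns

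**Definition 2 (Policies).** A *policy* for a finite open CGS $\mathcal G$ is a map $\eta:O_{env}^*\to2^{Ac}$. It induces a structure $\mathcal G_\eta$ whose states, called *positions*, are the pairs $(w,s)\in O_{env}^*\times S$. The initial position is $(\varepsilon,s_0)$. The label and the observations of $(w,s)$ are those of $s$. A decision $d$ leads from $(w,s)$ to $(w[s']_{env},s')$ if $\tau(s,d)=s'$ and $d(env)\in\eta(w)$, and is undefined otherwise.

The policy is *admissible* if every reachable position has a successor. We write $\mathcal G\models^r\varphi$ if $\varphi$ holds at the initial position of $\mathcal G_\eta$ for every admissible $\eta$. *Module checking* is the problem of deciding whether $\mathcal G\models^r\varphi$.

**Remark 1.** If every $\sim_a$ is the identity, this is the problem of [BM17]. An admissible policy then retains all successors where $env$ has no choice, and an arbitrary nonempty set of successors where $env$ is in control. It makes no difference to any formula which of several $env$-actions with the same successor are retained.

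**Definition 3 (Patterns).** A *pattern* is a tuple $\mathcal P=\langle Ag,\preceq,P,\mathcal C\rangle$, where:

- $\preceq$ is a preorder on $Ag$;
- $P\subseteq Ag$ is upward closed, possibly empty, and $a\preceq p$ for all $a\in Ag$ and $p\in P$;
- $\mathcal C$ is a set of coalitions containing $\emptyset$ and at least one proper coalition.

An instance $(\mathcal G,\varphi)$ *conforms* to $\mathcal P$ if $a\preceq b$ implies ${\sim_b}\subseteq{\sim_a}$, the relation $\sim_p$ is the identity for all $p\in P$, and $\varphi$ uses only coalitions from $\mathcal C$. The pattern is *layered* if every proper $A\in\mathcal C$ satisfies:

- **(L1)** $env\preceq a$ for all $a\in A$;
- **(L2)** any two members of $A$ are comparable.

Let $k(\mathcal P)$ be the largest $m$ such that some proper $A\in\mathcal C$ contains a strict chain $a_1\prec\dots\prec a_m$. Define $h(\mathcal P)$ in the same way using chains that avoid $P$.

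Without a proper coalition the two logics reduce to CTL and CTL\*, which is why that case is excluded. Our main result is the following.

**Theorem 1.** *Fix a pattern $\mathcal P$, let $k=k(\mathcal P)$ and $h=h(\mathcal P)$, and consider module checking on the instances conforming to $\mathcal P$.*

1. *If $\mathcal P$ is layered, the problem is $(k+2)$-EXPTIME-complete for ATL\* and $(h+1)$-EXPTIME-complete for ATL. For each fixed ATL\* formula it is in $(h+1)$-EXPTIME. If moreover $env\notin P$, hardness holds for a fixed CGS in the case of ATL\*, and for a fixed formula in the case of ATL.*
2. *If $\mathcal P$ is not layered, the problem is $\Pi^1_1$-complete for ATL, even for a fixed formula. In particular, it is $\Pi^1_1$-hard for ATL\*.*

*All lower bounds hold for turn-based CGS.*

Perfect information is the case $P=Ag$, where $k=1$ and $h=0$. Theorem 1 follows from Theorems 2, 3 and 4 below.

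## 3 Decision procedures

The upper bounds do not require the agents or the coalitions to be fixed.

**Theorem 2.** *Fix $k,h\ge 0$. Consider the instances $(\mathcal G,\varphi)$ in which, for every proper coalition $A$ of $\varphi$, the relations $\sim_a$ with $a\in A$ are contained in $\sim_{env}$ and are linearly ordered by inclusion.*

1. *If each such coalition has at most $k$ distinct relations, ATL\* module checking is in $(k+2)$-EXPTIME.*
2. *If each such coalition has at most $h$ distinct relations other than the identity, module checking is in $(h+1)$-EXPTIME for ATL and for every fixed ATL\* formula.*

The truth of a state formula in $\mathcal G_\eta$ depends only on the position $(w,s)$. All truth values can therefore be written on the observation tree of the environment, although the environment does not know $s$. This allows us to treat each strategic quantifier separately (Subsection 3.1) and to combine the resulting automata only once (Subsection 3.2).

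### 3.1 From basic formulas to parity tree automata

An alternating parity tree automaton (ATA) with state set $Q$ reads trees $t:D^*\to\Gamma$. Its transition function maps $Q\times\Gamma$ to positive Boolean formulas over $D\times Q$. It is *nondeterministic* (an NTA) if each transition is a disjunction of conjunctions that send at most one copy in each direction. We use the following known facts.

- **(F1)** An LTL formula $\psi$ has an equivalent universal co-Büchi word automaton with $2^{O(|\psi|)}$ states [VW94]. It also has an equivalent deterministic parity word automaton with $2^{2^{O(|\psi|)}}$ states [Pit07]. They can be built in exponential and doubly exponential time, respectively.
- **(F2)** An ATA with $n$ states has an equivalent NTA with $2^{\mathrm{poly}(n+|D|)}$ states and $\mathrm{poly}(n)$ colors. It can be built in time polynomial in $2^{\mathrm{poly}(n+|D|)}$ and in the description of the ATA [MS95].
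- **(F3)** Emptiness of an NTA with $c$ colors and a description of length $\ell$ is decidable in time $\ell^{O(c)}$ [KV98].
- **(F4)** ATA can be complemented, and a component of the alphabet of an NTA can be projected away, without adding states.
- **(F5)** Let $\pi:D\to D'$ be onto, and extend it letter by letter to words. Replace every atom $(x,q)$ of an ATA by $(\pi(x),q)$. The resulting *narrowed* ATA accepts $t$ iff the original one accepts $t\circ\pi$ [KV99]. Indeed, $(w,q)\mapsto(\pi(w),q)$ induces a bisimulation between the two acceptance games.

Let $N=|\mathcal G|+|\varphi|$. Call an automaton *$j$-bounded* if it has $\exp_j(\mathrm{poly}(N))$ states and can be built in time $\exp_{j+1}(\mathrm{poly}(N))$. All our trees have at most $|S|$ directions. So (F2) turns a $j$-bounded ATA into a $(j+1)$-bounded NTA. By (F2) and (F3), emptiness of a $j$-bounded ATA is decidable in time $\exp_{j+1}(\mathrm{poly}(N))$.

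Let $B$ be the set of basic subformulas of $\varphi$, and let $\Sigma=2^{Ac}\times2^{S\times B}$. An *annotated policy* is a tree $t=(\eta,Z):O_{env}^*\to\Sigma$. It gives the position $(w,s)$ the *extended label*

$$Lab(s)\cup\{\theta\in B\mid(s,\theta)\in Z(w)\}.$$

For a formula $\psi$, let $[\psi]$ be the LTL formula obtained by reading its maximal basic subformulas as propositions.

**Lemma 1.** *For each $\theta=\langle\!\langle A\rangle\!\rangle\psi\in B$ and $s\in S$, there is an ATA $\mathcal A_{\theta,s}$ that accepts $(\eta,Z)$ iff $A$ has a profile, legal from $(\varepsilon,s)$ in $\mathcal G_\eta$, all of whose outcomes satisfy $[\psi]$ under the extended labels. It is $(k+1)$-bounded in case 1 of Theorem 2, and $h$-bounded in case 2.*

*Proof.* Let $R_1\supsetneq\dots\supsetneq R_m$ be the distinct relations of the members of $A$, with $m=0$ if $A=\emptyset$. Let $R_0={\sim_{env}}$ and $D_i=S/R_i$. For $1\le i\le m$, let $A_i$ be the set of members with relation $R_i$. Since $R_i\subseteq R_{i-1}$, there is a natural surjection $\pi_i:D_i\to D_{i-1}$. Put $\Gamma_i=\Sigma\times Ac^{A_1}\times\dots\times Ac^{A_i}$.

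We build automata $\mathcal B_m,\dots,\mathcal B_0$, where $\mathcal B_i$ reads trees $D_i^*\to\Gamma_i$.

Let $\mathcal U$ be a universal parity word automaton for $[\psi]$, possibly a deterministic one. By adding an accepting sink, we may assume that it always has a transition. The automaton $\mathcal B_m$ has states $(r,q)$, where $r\in S$ and $q$ is a state of $\mathcal U$. The color of $(r,q)$ is that of $q$. The initial state pairs $s$ with the initial state of $\mathcal U$.

Suppose that $\mathcal B_m$ is in state $(r,q)$ and reads $(Y,Z_0,d_A)\in\Gamma_m$. Let $S'$ be the set of defined values $\tau(r,d)$ such that $d$ extends $d_A$ and $d(env)\in Y$. Let $Q'$ be the set of successors of $q$ on the extended label determined by $r$ and $Z_0$. The transition is $\mathtt{false}$ if $S'=\emptyset$, and otherwise it is

$$\bigwedge_{r'\in S'}\ \bigwedge_{q'\in Q'}\big([r']_{R_m},(r',q')\big).$$

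Thus $\mathcal B_m$ checks that the $A$-decisions written on the tree are available along all consistent tracks from $s$, and that all consistent plays satisfy $[\psi]$.

To obtain $\mathcal B_{i-1}$, turn $\mathcal B_i$ into an NTA, project away $Ac^{A_i}$, and narrow along $\pi_i$. Then

$$\mathcal B_{i-1}\text{ accepts }t\iff\mathcal B_i\text{ accepts }(t\circ\pi_i,\,g)\text{ for some }g:D_i^*\to Ac^{A_i}.$$

Such a map $g$ is exactly a profile of $A_i$. Hence $\mathcal A_{\theta,s}=\mathcal B_0$ has the required language.

Each of the $m$ steps costs at most one exponential. If $R_m$ is the identity and $\mathcal U$ is deterministic, then $\mathcal B_m$ is already an NTA, and the first step costs none.

Consider case 1. If $m\geq1$ and $R_m$ is the identity, take $\mathcal U$ deterministic. Then $\mathcal B_m$ is 2-bounded, and $m-1$ steps cost an exponential. Otherwise take $\mathcal U$ universal co-Büchi. Then $\mathcal B_m$ is 1-bounded, and $m$ steps cost an exponential. Either way, $\mathcal B_0$ is $(m+1)$-bounded.

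In case 2 there is a deterministic $\mathcal U$ with a constant number of states. Then $\mathcal B_m$ is 0-bounded, since $|\Gamma_m|\le2^{\mathrm{poly}(N)}$. At most $h$ steps cost an exponential. ∎

### 3.2 Upper bounds for ATL and ATL\* module checking

*Proof of Theorem 2.* We build an ATA $\mathcal A$ over annotated policies. At the root it checks that the extended label of $(\varepsilon,s_0)$ falsifies the propositional formula $[\varphi]$. Using the elements of $S$ as states of even color, it universally visits all reachable positions $(w,s)$ of $\mathcal G_\eta$. At each of them it does the following:

- it checks that the position has a successor;
- for every $\theta\in B$, it runs $\mathcal A_{\theta,s}$ on the subtree at $w$ if $(s,\theta)\in Z(w)$, and the complement of $\mathcal A_{\theta,s}$ otherwise.

Suppose that $\mathcal A$ accepts $(\eta,Z)$. Then $\eta$ is admissible. Outcomes from reachable positions visit only reachable positions. So Lemma 1 and induction on $\theta$ show that, for every reachable $(w,s)$, we have $(s,\theta)\in Z(w)$ iff $\theta$ holds at $(w,s)$. Therefore $\mathcal G_\eta\not\models\varphi$.

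Conversely, an admissible policy that falsifies $\varphi$ is accepted when annotated with the actual truth values. Hence $\mathcal G\models^r\varphi$ iff $\mathcal A$ is empty.

The automaton $\mathcal A$ is assembled from polynomially many automata of Lemma 1 and their complements. It is therefore $(k+1)$-bounded in case 1 and $h$-bounded in case 2. The emptiness test adds one exponential. ∎

## 4 Lower bounds for layered patterns

**Theorem 3.** *For every layered pattern, module checking of conforming turn-based instances is $(k+2)$-EXPTIME-hard for ATL\* and $(h+1)$-EXPTIME-hard for ATL. If $env\notin P$, the first bound holds for a fixed CGS and the second for a fixed formula.*

Suppose first that $env\in P$. By (L1), every proper coalition in $\mathcal C$ is contained in $P$, so $k=1$ and $h=0$. For turn-based perfect-information CGS with agents $sys$ and $env$, module checking is EXPTIME-hard for CTL [KV96] and 3EXPTIME-hard for ATL\* [BM17].

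Choose a proper $A\in\mathcal C$ and an agent $c$ such that exactly one of $c$ and $env$ belongs to $A$. Let $c$ play $sys$, give the remaining agents no choices, and give everybody perfect information. Then $\langle\!\langle A\rangle\!\rangle$ acts as one of $\langle\!\langle sys\rangle\!\rangle$ and $\langle\!\langle env\rangle\!\rangle$. The other is $\neg\langle\!\langle A\rangle\!\rangle\neg$, by determinacy of turn-based $\omega$-regular games. So both bounds transfer.

The rest of the section treats the case $env\notin P$. We start with conventions that are also used in Section 5.

**Round structures.** Our reductions build turn-based CGS over $Ac=\{0,1\}$. A play consists of rounds $0,1,2,\dots$, each made of the same sequence of *turns*. In a turn, one agent picks a bit and the others can only play 0. A choice from a larger set is spread over several turns, using a surjective binary code. A turn is *void* at a state if both bits lead to the same successor. Everybody observes the index of the current turn within the round. The rest of the state is a deterministic *monitor* of the bits played.

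Each reduction assigns roles to agents, and agents without a role have no turns. The environment always has the role of *writer*. It may have a second role, since the pattern may leave no other agent for it.

A state at which $env$ has a non-void turn is labeled $write$ if $env$ moves as the writer, and $free$ otherwise. Its successor under bit $b$ is labeled $c_b$ and not $c_{1-b}$. Define

$$can:=\mathsf{AG}\big(free\to(\mathsf{EX}c_0\wedge\mathsf{EX}c_1)\big)\ \wedge\ \mathsf{AG}\big(write\to(\mathsf{AX}c_0\vee\mathsf{AX}c_1)\big).$$

An admissible policy satisfies $can$ iff it enables both bits at every reachable $free$ position and exactly one bit at every reachable $write$ position. We call such a policy *canonical*.

Under a canonical policy, the writer's moves are a function of the observations of $env$, and the other roles are unconstrained. If $env\in A$, a legal strategy of $env$ must repeat the writer's moves. It can do so because it has the same observations as the policy. Consequently, $\langle\!\langle A\rangle\!\rangle$ quantifies exactly over strategies for the other roles held by members of $A$.

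Each reduction produces $\mathcal G$ and a formula $\chi$ with conjunct $can$. The given instance will be positive iff some canonical policy satisfies $\chi$, that is, iff $\mathcal G\not\models^r\neg\chi$.

**Counter words.** Let $\Delta=\{0,1\}^2$. A letter $(b,\mu)$ consists of a digit and a mark. For $L\ge2$, the word $W_L\in\Delta^\omega$ lists the numbers $0,1,\dots,2^L-1,0,1,\dots$ in blocks of $L$ digits, least significant digit first. Exactly the first letter of each block has mark 1.

For any word $x=(b_p,\mu_p)_{p\ge0}$, define the carry by $\gamma_p=1$ if $p=0$ or $\mu_p=1$, and $\gamma_p=\gamma_{p-1}\wedge b_{p-1}$ otherwise. Put $\hat x_p=(b_p\oplus\gamma_p,\mu_p)$. We say that $x$ *rings* at the least $p>0$, if any, with $\mu_p=\gamma_{p-1}=b_{p-1}=1$. A monitor of constant size computes $\hat x_p$ and detects the ring.

**Lemma 2.**

1. *$x=W_L$ iff the following hold:*
   - **(C1)** *$x_0=(0,1)$, and $x_p=(0,0)$ for $0<p<L$;*
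   - **(C2)** *$x_{p+L}=\hat x_p$ for all $p\ge0$.*
2. *$W_L$ rings at $L2^L$.*
3. *The factors of $W_L$ of length $2L$ starting at $p$ and at $q$ are equal iff $p\equiv q\pmod{L2^L}$.*

*Proof.* (C1) fixes the first block. (C2) says that each further block has the same marks as the previous one and encodes its successor modulo $2^L$. The ring comes directly after the first block consisting of ones. Finally, $W_L$ has period $L2^L$, and a factor of length $2L$ contains a complete block. The offset and the value of its first complete block determine the starting point modulo $L2^L$. ∎

**Encoding of computations.** We treat the two logics together.

- In the *ATL variant*, put $m=h$ and $\ell=h$.
- In the *ATL\* variant*, put $m=k$ and $\ell=k+1$.

Choose a proper $A\in\mathcal C$ containing a chain $a_1\prec\dots\prec a_m$, which in the ATL variant avoids $P$. Choose also an agent $o\notin A$. We must prove $(\ell+1)$-EXPTIME-hardness.

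By [CKS81], some $(\ell+1)$-EXPTIME-complete language is decided by a one-tape alternating Turing machine $\mathcal M$ in space $\exp_\ell(g(|\alpha|))$ on input $\alpha$, for a polynomial $g(i)\ge i$. We fix $\mathcal M$. We may assume that every branch reaches an accepting or a rejecting configuration, and that such a configuration then repeats forever. We also assume that every configuration has a 0-successor and a 1-successor.

Given a nonempty input $\alpha$, let $n=g(|\alpha|)+2$. Put $T_{m+1}=n$ in the ATL variant and $T_{m+1}=n2^n$ in the ATL\* variant. Define

$$T_j=T_{j+1}\,2^{T_{j+1}}\quad(1\le j\le m),\qquad T=T_1 .$$

Then $T\ge\exp_\ell(n)$, so configurations can be written as words of length $T-1$.

For a bit sequence $u=u_0u_1\dots$, we encode a branch of $\mathcal M$ by the word $y=\#_{e_0}C_0\#_{e_1}C_1\dots$, where $\#_0$ and $\#_1$ are *separators*. Here $C_0$ is the initial configuration. The configuration $C_{i+1}$ is the $e_{i+1}$-successor of $C_i$ if $C_i$ is existential, and its $u_{(i+1)T}$-successor otherwise.

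Each symbol of $C_{i+1}$ is a fixed function $next$ of these two bits and of the three letters of $y$ centered at the same cell of $C_i$. Hence a word $y$ encodes a branch without rejecting configurations iff the following hold.

- **(M0)** $y$ starts with a separator, followed by $\alpha$ with the initial state attached to its first symbol, followed by blanks up to the next separator. No letter of $y$ contains a rejecting state.
- **(M1)** If $y_t$ is a separator, the next separator is $y_{t+T}$.
- **(M2)** If $y_t$ is not a separator, then $y_{t+T}=next(y_{t-1},y_t,y_{t+1},e,u_r)$, where $y_r=\#_e$ is the last separator before position $t+T$.

Since all branches halt, we obtain:

> (∗) $\mathcal M$ accepts $\alpha$ iff $y_t$ can be chosen as a function of $u_0\dots u_t$ so that (M0)–(M2) hold for every $u$.

**Construction of the CGS.** The writer produces $y$. The coalition $A$ measures the distance $T$ by means of timers at *levels* $1,\dots,m+1$. For $j\le m$, agent $a_j$ runs level $j$ and is checked by level $j+1$.

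Each level is initially idle and can be *launched* once, after which it runs forever. Round $t$ proceeds as follows.

1. Agent $o$ picks the bit $u_t$.
2. For $j=1,\dots,m+1$ in order, $o$ may launch level $j$, provided that it is idle and that $j=1$ or level $j-1$ is running. The ATL\* variant has one exception: level $m+1$ is launched automatically together with level $m$.
3. The writer picks the letter $y_t$.
4. Each $a_j$ picks a letter of $\Delta$. Let $x^j$ be the word formed by these letters from the round in which level $j$ is launched. In the ATL\* variant, $a_m$ also picks a second letter of $\Delta$. These second letters, from the launch of level $m$, form a word $z$.
5. In the ATL\* variant, $o$ may raise a *flag* if level $m$ is running and no flag has been raised before.

A level $j\le m$ rings when $x^j$ does. In the ATL variant, level $m+1$ is a counter in the monitor, which rings $n$ rounds after its launch. In the ATL\* variant, it rings when $z$ does.

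The monitor performs the following tests. When one of them fails, it sets the proposition $bad$ forever.

- *Test 1.* If level 1 is launched in round $t$, then (M1) or (M2), whichever applies, holds at $t$, with the round in which level 1 rings in place of $t+T$.
- *Test $j+1$, for $1\le j\le m$.* If level $j+1$ is launched in the round of $x^j_p$, then the letter of $x^j$ in the round in which level $j+1$ rings is $\hat x^j_p$. If $p=0$, then in addition $x^j_0=(0,1)$, and all later letters of $x^j$ before that round are $(0,0)$.

Each test is started at most once and stores a constant number of letters. The proposition $start$ holds exactly at the state following the turn that launches level 1. In the ATL variant the monitor also checks (M0), using $O(n)$ states, and signals a violation by a separate proposition $bad_0$. Thus $\mathcal G$ has polynomial size in the ATL variant and does not depend on $\alpha$ in the ATL\* variant.

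Agents in $P$ observe the whole state. Any other agent $c$ observes the turn index, the latest bit of $u$, and whether level $j$ is running for each $2\le j\le m$ with $a_j\preceq c$. These observations conform to $\mathcal P$.

Since $env\notin P$ and (L1) holds, the environment observes no launch. So under a canonical policy, $y_t$ is a function of $u_0\dots u_t$ alone. Since the chain is strict, an agent $a_j\notin P$ observes exactly the launches of levels $2,\dots,j$.

**Construction of the formula.** Let

$$\chi:=can\ \wedge\ init\ \wedge\ \mathsf{AG}\big(start\to\langle\!\langle A\rangle\!\rangle\psi\big).$$

In the ATL variant, $init:=\mathsf{AG}\neg bad_0$ and $\psi:=\mathsf G\neg bad$. So $\chi$ is a fixed ATL formula.

In the ATL\* variant, $init$ is $\mathsf A$ applied to an LTL formula of polynomial size expressing (M0), and

$$\psi:=\mathsf G\neg bad\ \wedge\ addr\ \wedge\ step.$$

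We write $addr$ and $step$ over the sequence of states that end a round. Rounds have a fixed length $\lambda$. The actual formulas are obtained by replacing $\mathsf X$ with $\mathsf X^\lambda$ and relativizing $\mathsf F$, $\mathsf G$ and $\mathsf U$ to a proposition that marks these states.

At the end of a round, the proposition $on$ says that level $m$ is running. The propositions $new$ and $flag$ say, respectively, that level $m$ was launched and that the flag was raised in this round. For $v\in\Delta$, the propositions $[x{=}v]$, $[\hat x{=}v]$, $[z{=}v]$ and $[\hat z{=}v]$ give the current letters of $x^m$, $\hat x^m$, $z$ and $\hat z$. Define

$$\begin{aligned}
addr&:=\mathsf G\Big(new\to\big([z{=}(0,1)]\wedge\bigwedge_{0<i<n}\mathsf X^i[z{=}(0,0)]\big)\Big)\wedge\mathsf G\Big(on\to\bigwedge_{v}\big([\hat z{=}v]\to\mathsf X^n[z{=}v]\big)\Big),\\
same&:=\bigwedge_{0\le i<2n}\ \bigwedge_v\Big(\mathsf X^i[z{=}v]\leftrightarrow\mathsf F\big(flag\wedge\mathsf X^i[z{=}v]\big)\Big),\\
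step&:=\mathsf G\Big(\big(on\wedge same\wedge\mathsf X((\neg same)\,\mathsf U\,flag)\big)\to\bigwedge_v\big([\hat x{=}v]\to\mathsf F(flag\wedge[x{=}v])\big)\Big).
\end{aligned}$$

By Lemma 2(1), $addr$ says that $z=W_n$ if level $m$ is launched. Assume this, and put $L=n2^n$. Suppose that the flag is raised in the round of $z_q$. By Lemma 2(3), for $p\le q$ the formula $same$ holds in the round of $z_p$ iff $p\equiv q\pmod L$. So the premise of $step$ holds exactly for $p=q-L$. Without a flag, the premise never holds. Given $addr$, the formula $step$ therefore says:

> (∗∗) If the flag is raised in the round of $x^m_q$ and $q\ge L$, then $x^m_q=\hat x^m_{q-L}$.

**Lemma 3.** *Let $\eta$ be canonical, and let a profile witness $\langle\!\langle A\rangle\!\rangle\psi$ at a reachable $start$ position. In every outcome without a flag, each level $j$ that is launched rings exactly $T_j$ rounds after its launch.*

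*Proof.* Once $\eta$ and the profile are fixed, the outcomes correspond to the sequences of choices of $o$, and all such sequences are possible. We use downward induction on $j$.

For $j=m+1$, the claim holds by construction in the ATL variant. In the ATL\* variant it follows from $addr$ and Lemma 2(2).

Let $j\le m$ and $L=T_{j+1}$. Let $\sigma$ be an outcome without a flag in which level $j$ is launched. By Lemma 2, it suffices to prove (C1) and (C2) for the word $x^j$ of $\sigma$.

*Case $j=m$ in the ATL\* variant.* Level $m+1$ is launched with level $m$ and rings $L$ rounds later. So Test $m+1$ gives (C1).

For $q\ge L$, consider an outcome that agrees with $\sigma$ until the last turn of the round of $x^m_q$, where $o$ raises the flag. The letters $x^m_0,\dots,x^m_q$ have been played by then, so they are those of $\sigma$, whatever $a_m$ observes. This outcome satisfies $addr\wedge step$. By (∗∗), $x^m_q=\hat x^m_{q-L}$. This proves (C2).

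*All other cases.* Here $a_j\notin P$, either by the choice of the chain or because $a_j\prec a_{j+1}$. For $p\ge0$, let $\sigma_p$ be an outcome in which $o$ does the following:

- it plays the same $u$ as in $\sigma$;
- it launches the levels up to $j$ in the same rounds as in $\sigma$;
- it launches level $j+1$ exactly $p$ rounds after level $j$;
- it raises no flag.

Agent $a_j$ makes the same observations in $\sigma_p$ as in $\sigma$, and so produces the same word $x^j$. By the induction hypothesis, level $j+1$ rings in $\sigma_p$ exactly $L$ rounds after its launch. Test $j+1$ does not fail in $\sigma_p$, so $x^j_{p+L}=\hat x^j_p$. This proves (C2). For $p=0$ the test also gives (C1). ∎

**Lemma 4.** *$\mathcal M$ accepts $\alpha$ iff some canonical policy satisfies $\chi$.*

*Proof.* Let a canonical $\eta$ satisfy $\chi$. It defines $y_t$ as a function of $u_0\dots u_t$, and $init$ gives (M0). Fix $u$ and $t$. Let $o$ play $u$ and launch level 1 in round $t$. This leads to a $start$ position, where some profile witnesses $\langle\!\langle A\rangle\!\rangle\psi$. Take an outcome without a flag in which $o$ continues to play $u$. By Lemma 3, level 1 rings in round $t+T$. So Test 1 gives (M1) and (M2) at $t$. The word $y$ does not depend on the launches, so (M0)–(M2) hold for every $u$. By (∗), $\mathcal M$ accepts $\alpha$.

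Conversely, suppose that $\mathcal M$ accepts $\alpha$. Let $\eta$ be the canonical policy in which the writer follows a function given by (∗). Then $init$ holds. At a $start$ position, let each $a_j$ play $W_{T_{j+1}}$ from the launch of level $j$. In the ATL\* variant, let $a_m$ also play $z=W_n$.

These are observation-based strategies. The strategy of $a_1$ begins in the round in which level 1 is launched, and each other $a_j$ observes the launch of its own level. In every outcome, each launched level $j$ rings after exactly $T_j$ rounds. Test 1 succeeds by (M1) and (M2), and the other tests succeed by Lemma 2(1). In the ATL\* variant, $addr$ and (∗∗) hold as well. Hence all outcomes satisfy $\psi$. ∎

The reduction takes polynomial time, and $(\ell+1)$-EXPTIME is closed under complement. This completes the proof of Theorem 3.

## 5 $\Pi^1_1$-completeness for non-layered patterns

**Theorem 4.** *ATL module checking is in $\Pi^1_1$. For every pattern that is not layered, it is $\Pi^1_1$-hard on conforming turn-based instances with a fixed formula.*

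**Membership.** We have $\mathcal G\not\models^r\varphi$ iff there are an admissible policy and a labeling of positions by subformulas that is correct at all reachable positions and falsifies $\varphi$ initially. It suffices to show that correctness is an arithmetical condition on the policy and the labeling. The only nontrivial case is that of a basic formula, given the labels of its subformulas.

For each $i$ there are finitely many profiles restricted to observation sequences of length less than $i$. By König's lemma, a safety objective can be enforced iff for every $i$ one of these restricted profiles is legal and avoids a violation for $i$ steps. This is arithmetical, and it covers $\mathsf X$ and negated $\mathsf U$.

Outcome trees are finitely branching. So a profile that enforces $\varphi_1\,\mathsf U\,\varphi_2$ does so within some uniform number of steps. For each such bound the objective is a safety objective, and hence this case is arithmetical too.

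**Hardness.** We use the *recurring tiling problem*, which is $\Sigma^1_1$-complete [Har85]. An instance consists of a finite set $\mathcal D$ of tiles, relations $H,V\subseteq\mathcal D^2$, and a tile $d_*$. It is positive if there is a map $F:\mathbb N^2\to\mathcal D$ such that

$$(F(i,j),F(i,j+1))\in H\quad\text{and}\quad(F(i,j),F(i+1,j))\in V\qquad\text{for all }i,j,$$

and $F(0,j)=d_*$ for infinitely many $j$.

Fix a proper $A\in\mathcal C$ that violates (L1) or (L2), and an agent $o\notin A$. We use round structures as in Section 4. The next two lemmas complete the proof of Theorem 4.

The first lemma lets an uninformed agent compare two branches at the same depth. The link between uninformed quantifiers and the equal-level predicate was used in [BMMRV21] for a logic with propositional quantification.

**Lemma 5.** *If $A$ violates (L1), recurring tiling reduces to the complement of module checking on conforming turn-based instances with a fixed ATL formula.*

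*Proof.* Let $a\in A$ with $env\not\preceq a$. Every agent $c$ with $env\preceq c$ observes the whole state. The others, including $a$, observe only the turn index. These observations conform to $\mathcal P$.

At any time a play is on the *spine*, in a *row*, or *stopped*. It starts on the spine. Round $t$ proceeds as follows.

1. On the spine, $o$ either stays or enters row $t$. Elsewhere this turn is void.
2. In a row, the writer picks a tile. Elsewhere these turns are void.
3. With its first bit, $a$ chooses whether to pass. If it passes, its remaining turns in the round are void. Otherwise it *claims* a pair $(d,d')\in\mathcal D^2\setminus V$, and the play becomes stopped. If $V=\mathcal D^2$, both bits mean passing.

In a stopped play all turns are void. The monitor stores the parity of the round, the parity of the row, and whether the row is row 0. It also stores the last two tiles $prev$ and $cur$ of the row, and the claim.

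We use the following propositions, where $r\in\{0,1\}$.

- $bad$ is set when two consecutive tiles of a row violate $H$.
- $first$ holds in row 0, and $stopped$ holds once the play is stopped.
- $star$ holds directly after $d_*$ has been written.
- $spine_r$ holds on the spine at the beginning of a round of parity $r$.
- $goal_r$ holds in three situations:
  - (a) the play was stopped in a row of parity $r$, and $prev=d$;
  - (b) the play was stopped in a row of parity $1-r$, and $cur=d'$;
  - (c) $o$ has just stayed on the spine in a round of parity $1-r$.

Let

$$\chi:=can\wedge\mathsf{AG}\neg bad\wedge\mathsf{AG}\big(first\to\mathsf{AF}(star\vee stopped)\big)\wedge\bigwedge_{r=0,1}\mathsf{AG}\big(spine_r\to\neg\langle\!\langle A\rangle\!\rangle\mathsf F\,goal_r\big).$$

Under a canonical policy there is, for each $i$, exactly one play that enters row $i$ and never stops. Let $F(i,j)$ be its tile in round $i+j$. Since $env$ observes everything, every map $F:\mathbb N^2\to\mathcal D$ arises in this way. The second conjunct of $\chi$ says that $F$ respects $H$. The third says that $d_*$ recurs in row 0.

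Consider the spine position at the beginning of round $i$, and let $r=i\bmod2$. The only member of $A$ that can influence the play is $a$, and its moves depend only on time. If $a$ never claims, the outcome that enters row $i$ misses $goal_r$. If it claims in round $i$, the outcome that stays on the spine in that round misses $goal_r$.

So suppose that its first claim is $(d,d')$, made in round $i+1+j$ for some $j\ge0$. There are three outcomes.

- The one that stays on the spine in rounds $i$ and $i+1$ reaches $goal_r$ by (c).
- The one that enters row $i$ reaches $goal_r$ iff $F(i,j)=d$.
- The one that enters row $i+1$ reaches $goal_r$ iff $F(i+1,j)=d'$.

Thus $\langle\!\langle A\rangle\!\rangle\mathsf F\,goal_r$ holds at this position iff $(F(i,j),F(i+1,j))\notin V$ for some $j$. The last conjunct of $\chi$ therefore says that $F$ respects $V$. ∎

The second lemma adapts the classical argument for two incomparably informed players [PR90, PRA01, DT11]; see also [Jan07] for high undecidability in distributed synthesis. Here the policy supplies the recurrence condition, so the coalition needs only a safety objective.

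**Lemma 6.** *The conclusion of Lemma 5 also holds if $A$ satisfies (L1) and violates (L2).*

*Proof.* Let $a,b\in A$ be incomparable. Then $a,b\notin P$. Since $env\preceq a$ and $env\preceq b$, we also have $env\notin P$, $a\not\preceq env$ and $b\not\preceq env$.

In round $t$, agent $o$ may *wake* $a$ and may wake $b$. Each of them is woken at most once. Then the writer picks a bit $e_t$, and $a$ and $b$ each pick a tile.

Agents in $P$ observe the whole state. Any other agent $c$ observes the turn index, whether $a$ is awake if $a\preceq c$, and whether $b$ is awake if $b\preceq c$. These observations conform to $\mathcal P$. The environment observes only the turn index, so a canonical policy amounts to a sequence $e_0e_1\dots$

The monitor sets $bad$ in each of the following cases.

1. Two consecutive tiles that $a$ plays while awake violate $H$.
2. Agents $a$ and $b$ are woken in the same round, and they play different tiles in that round or a later one.
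3. Agent $b$ is woken exactly one round after $a$, and in some round $t$ in which $b$ is awake, the tile of $a$ in round $t-1$ and the tile of $b$ in round $t$ violate $V$.
4. Agent $a$ is woken in round 0, and in some round $t$ with $e_t=1$ it plays a tile other than $d_*$.

Let $star$ hold directly after the writer has picked 1, and put

$$\chi:=can\ \wedge\ \mathsf{AG}\,\mathsf{AF}\,star\ \wedge\ \langle\!\langle A\rangle\!\rangle\mathsf G\neg bad .$$

Neither of $a$ and $b$ observes the waking of the other. So a strategy of $c\in\{a,b\}$ determines the tile $F_c(i,j)$ that $c$ plays in round $i+j$ when woken in round $i$. Every pair of maps $F_a,F_b$ arises in this way.

Cases 1–3 are avoided in all outcomes iff $F_a=F_b$ and this map respects $H$ and $V$. Case 4 is avoided in all outcomes iff $F_a(0,t)=d_*$ whenever $e_t=1$. The second conjunct of $\chi$ says that $e_t=1$ infinitely often. Hence some canonical policy satisfies $\chi$ iff the tiling instance is positive. ∎

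## 6 Conclusion

We have classified ATL and ATL\* module checking by information pattern, for finite structures with synchronous perfect recall and the objective semantics. The problem is decidable exactly for layered patterns, and its complexity is then determined by the number of information levels inside a coalition. The perfect-information theorem of [BM17] is the case $P=Ag$.

For non-layered patterns we have determined the exact degree of undecidability only for ATL. The degree for ATL\* remains open. We have also not treated the subjective semantics, in which a coalition must succeed from all histories that its members consider possible.
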